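\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Batch Complexity of Anytime Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many batches of feedback a $K$-armed bandit policy needs when rewards lie in $[0,1]$ and the horizon $T$ is unknown. In the worst case, $\Theta(\log^*(K)\log(T/K))$ batches are necessary and sufficient for regret $O(\sqrt{KT})$ at all times, where $\log^*$ is the iterated logarithm. On a fixed instance, a budget of $b\log\log(T)$ expected batches multiplies the best possible asymptotic regret by exactly $b(e^{1/b}-1)$. A single policy attains both limits, together with a finite-time logarithmic regret bound. Relative to the Batched Thompson sampling policy of Kalkanl{\i} and \"Ozg\"ur, it removes the factor $\sqrt{\log(T)}$ from the minimax regret, replaces $K$ by $\log^*(K)$ in the worst-case batch count, and removes $K$ from the leading term of the expected batch count. The policy can also be made minimax optimal and asymptotically optimal at once, with an expected batch count that exceeds $\log\log(T)$ by an arbitrarily slowly growing factor.
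\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms with unknown reward distributions. Her regret is the reward she loses by not always choosing the best one. Classical policies revise their plans after every observation. In a clinical study or a large online experiment, however, outcomes are collected in groups, each round of collection is costly, and the date on which the experiment will stop is often unknown. One then wants an \emph{anytime} policy that has small regret at every horizon and asks for feedback as rarely as possible.

Perchet et al.\ \cite{perchet} formalized this constraint as the batched bandit problem. Their results were extended to $K$ arms in \cite{gao,esfandiari}. When $T$ is known, $O(\log\log(T))$ batches give the minimax regret up to logarithmic factors, and $O(\log(T))$ batches give logarithmic problem-dependent regret. Karbasi et al.\ \cite{karbasi} obtained regret $O(\sqrt{KT})$ with $O(K\log(T))$ batches from a clipped form of Thompson sampling, with a variant that is also asymptotically optimal for Gaussian rewards. Their clipping rule uses $T$.

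Two works on the anytime problem are closest to ours. Kalkanl{\i} and \"Ozg\"ur \cite{ko} proved that a batched version of Thompson sampling has regret $O(\sum_i\log(T)/\Delta_i)$, where the $\Delta_i$ are the gaps to the best mean, and minimax regret $O(\sqrt{KT\log(T)})$. It uses $O(K\log(T))$ batches in the worst case and $O(K\log\log(T))$ in expectation on a fixed instance. Jin et al.\ \cite{jinanytime} reached the asymptotic constant of Lai and Robbins \cite{lr} for exponential families, with a batch count of order $\log\log(T)$ times any fixed iterate of the logarithm. They also showed that no constant multiple of $\log\log(T)$ suffices for this purpose. Without batching, the anytime policy of Garivier et al.\ \cite{switch} is both minimax optimal and asymptotically optimal for bounded rewards.

These results leave three questions. How many batches does the exact minimax rate require of an anytime policy? What is the best asymptotic regret with $b\log\log(T)$ batches? Can one policy be optimal in both respects?

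Our main contribution is to answer all three for rewards in $[0,1]$. The exact minimax rate costs $\Theta(\log^*(K)\log(T/K))$ batches. In particular, $O(\log(T))$ batches with a constant independent of $K$ are not enough. With $b\log\log(T)$ expected batches, the best asymptotic regret is $b(e^{1/b}-1)$ times that of an optimal sequential policy. Both lower bounds allow randomized policies with adaptive batch sizes, and one policy, which we call Search-and-Certify, matches both. To our knowledge, neither characterization was known, and no anytime policy with a logarithmic number of batches was known to be minimax optimal and asymptotically optimal at once. Our policy is not a form of Thompson sampling: we improve the guarantees of \cite{ko} in the same model by using a different algorithm.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $z^+=\max\{z,0\}$, $\log^+(z)=(\log z)^+$ and $\|X\|_p=(\Ex|X|^p)^{1/p}$. Let $w_0=1$ and $w_{r+1}=2^{w_r}$, and define $\log^*(z)=\min\{r:w_r\ge z\}$. The letter $C$ stands for an absolute constant that may change from line to line. For a distribution $F$ on $[0,1]$ and $m\in(0,1)$, let
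\[
\Kinf(F,m)=\inf\{\mathrm{KL}(F,F'):\ F'\text{ is a distribution on $[0,1]$ with mean greater than }m\}.
\]

\subsection{Batched Multi-Armed Bandit}
We use the model of \cite{ko}. An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_1,\dots,\mu_K$. At time $t$ the agent pulls an arm $A_t$, which produces an independent reward with law $\nu_{A_t}$. Rewards are revealed only at batch end points $0=T_0<T_1<\cdots$. At time $T_{j-1}$ the agent chooses $T_j$ and all actions in $(T_{j-1},T_j]$, using the revealed rewards and an independent random seed. The number of batches used by time $T$ is $B(T)=\min\{j:T_j\ge T\}$.

As in \cite{ko}, the best arm is unique, and in the analysis we label it $1$. Put $\Delta_i=\mu_1-\mu_i$ and $\dmin=\min_{i\ge2}\Delta_i$. If $N_i(T)$ is the number of pulls of arm $i$ by time $T$, the regret is $R(T)=\sum_{i\ge2}\Delta_iN_i(T)$. When $\mu_1<1$, define
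\[
\kappa_i=\Kinf(\nu_i,\mu_1)\in(0,\infty),\qquad c^\star(\nu)=\sum_{i=2}^K\frac{\Delta_i}{\kappa_i}.
\]
A policy is \emph{consistent} if $\Ex[R(T)]=o(T^\eta)$ for every instance and every $\eta>0$. Every consistent policy has $\liminf_T\Ex[R(T)]/\log(T)\ge c^\star(\nu)$ \cite{lr,bk}, and we call a policy \emph{asymptotically optimal} if this ratio converges to $c^\star(\nu)$. For $T\geq K$, every policy has worst-case regret $\Omega(\sqrt{KT})$ \cite{exp3}.

\section{Batched Search-and-Certify}\label{sec:alg}

The policy has two layers. The inner layer, Search, is a bandit policy with optimal worst-case regret. The outer layer suspends Search whenever it can certify the best arm, and then plays that arm for a very long batch.

\paragraph{Tournaments.}
A tournament with parameter $n$ on a set of $k$ arms proceeds in rounds $r=0,1,\dots$. Round $r$ starts with $k_r=\lceil k/w_r^3\rceil$ arms. If $k_r=1$, the remaining arm is the winner. Otherwise, each of these arms is pulled $nw_r^2$ times in one batch, and the $k_{r+1}$ arms with the largest averages in that batch are kept. There are at most $\log^*(K)$ batches. A round that is played has $k_r\le2k/w_r^3$, so it makes at most $2kn/w_r$ pulls, and the total is at most $4kn$. This schedule is a version of the aggressive elimination used for pure exploration in \cite{agarwal,jinround}.

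\paragraph{Search.}
Search runs in epochs $j=0,1,\dots$. For $0\le l\le j$, put
\[
\eps_j=4^{-j},\qquad n_j=16^j,\qquad s(l,j)=80(j-l+1)n_l.
\]
Note that $s(l,j)$ increases with $l$. In epoch $j$, arm $i$ has a \emph{level} $L_{i,j}\in\{0,\dots,j\}$, which estimates the scale of its gap. The arms at level $j$ play a tournament. Every arm also keeps a \emph{screening sample} across epochs, and $\bar X_i(n)$ denotes the average of its first $n$ entries. This sample grows slowly for a discarded arm, which lets Search undo a mistaken elimination. The confidence term $j-l+1$ plays the role of the exploration term in MOSS \cite{moss,dp}. We write $t_j$ for the number of pulls made by Search in epochs $0,\dots,j$, with $t_{-1}=0$.

\begin{algorithm}[ht]
\caption{Epoch $j$ of Search (initially $L_{i,0}=0$ for all $i$)}\label{alg:search}
\textbf{Select:} run a tournament with parameter $n_j$ on $S_j=\{i:L_{i,j}=j\}$, and call its winner $a_j$\;
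\textbf{Play one batch:} pull $a_j$ exactly $n_j+t_{j-1}$ times, and let $\theta_j$ be the average of the first $n_j$ of these rewards. With further pulls, bring the screening sample of each arm $i$ to size at least $s(L_{i,j},j)$\;
\textbf{Screen:} call arm $i$ \emph{low at level} $l$ if $\bar X_i(s(l,j))\le\theta_j-\eps_l$\;
\textbf{Update:} set $L_{i,j+1}=l+1$, where $l\le L_{i,j}$ is the smallest level at which $i$ is low. If there is no such level, or if $i=a_j$, set $L_{i,j+1}=j+1$ instead\;
\end{algorithm}

The set $S_{j+1}$ contains $a_j$ and so is never empty. Also,
\begin{equation}\label{eq:double}
t_0\ge K,\qquad t_j\ge2t_{j-1}.
\end{equation}

\paragraph{The grid.}
The outer layer takes as input an infinite set $\X$ of positive integers, which may be drawn at random before the experiment. Its long batches end at times $\tau_x=\lfloor e^x\rfloor$ with $x\in\X$. Let
\[
x(t)=\min\{x\in\X:\tau_x>t\}=\min\{x\in\X:x\ge\log(t+1)\}.
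\]
We describe the grid by deterministic quantities $\alpha>1$, $\rho$ and $\gamma(\cdot)$ such that
\begin{equation}\label{eq:grid}
x(t)\le1+\alpha\log(t+1)\ \ (t\ge2),\quad \limsup_{t\to\infty}\frac{\Ex[x(t)]}{\log(t)}\le\rho,\quad |\X\cap[1,\log(T)]|\le\gamma(T).
\end{equation}
Our main choice is $\X_\alpha=\{\lceil\alpha^{k+U}\rceil:k=0,1,\dots\}$ with $U$ uniform on $[0,1)$. The random shift is a standard device in online bidding \cite{doubling}. For $t\ge2$, the smallest $\alpha^{k+U}$ that is at least $\log(t+1)$ has the law of $\alpha^U\log(t+1)$. Hence $\X_\alpha$ satisfies \eqref{eq:grid} with
\begin{equation}\label{eq:shifted}
\rho=\frac{\alpha-1}{\log(\alpha)},\qquad\gamma(T)=1+\log_\alpha^+\log(T).
\end{equation}

\paragraph{Certificates.}
Each arm has an \emph{audit sample}, separate from the data of Search. Let $M_i$ be its current size, and let $\hat\nu_i(n)$ and $\hat\mu_i(n)$ be the empirical law and the mean of its first $n$ entries. At time $t$, with $x=x(t)$, define for a candidate arm $a$
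\[
m=\hat\mu_a(M_a)-\sqrt{2x/M_a},\qquad\hat\kappa_i=\Kinf(\hat\nu_i(M_i),m).
\]
Arm $a$ is \emph{certified} if all audit samples are nonempty, $m>0$, and
\begin{equation}\label{eq:cert}
\min\{M_a,M_i\}\,\hat\kappa_i\ge x+3\log(xM_i)\qquad\text{for all }i\ne a.
\end{equation}
This test is built on the empirical divergence of Honda and Takemura \cite{ht}. During a long batch, the policy collects just enough audit data for the \emph{next} certificate to succeed. Sizing a test from estimated parameters in this way follows \cite{detc,jinanytime}. We place these pulls at the very end of the batch, so that their regret is paid as late as possible. We also cap audit sizes at $\bar M(t)=\lfloor\sqrt{t/K}\rfloor$, so that $K\bar M(t)\le t$ for $t\ge K$. As with the switch in \cite{switch}, the cap protects the minimax bound.

\begin{algorithm}[ht]
\caption{Search-and-Certify ($t$ is always the number of pulls made so far)}\label{alg:main}
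\textbf{Input:} a grid $\X$\;
\textbf{Initialization:} set $M_i=0$ for all $i$, and run epoch $0$ of Search\;
\While{the experiment continues}{
\If{no arm is certified}{
\textbf{Repair batch:} bring each $M_i$ to at least $\min\{\bar M(t),\,18\,x(2t)\,n_{L_{i,j}}\}$, where $j$ is the next epoch of Search. Skip the batch if it is empty\;
}
\eIf{no arm is certified at the current time}{
\textbf{Search:} run the next epoch of Algorithm \ref{alg:search}\;
}{
Let $a$ be the certified arm, $x=x(t)$ and $x'=x(\tau_x)$\;
Set $M_i^\star=\lceil(x'+(x')^{7/8})/\hat\kappa_i\rceil$ for $i\ne a$\;
\textbf{Commit batch:} play $(t,\tau_x]$ as one batch. Use its last steps to bring $M_a$ to $\bar M(t)$ and every other $M_i$ to at least $\min\{\bar M(t),M_i^\star\}$, omitting all these audit pulls if they do not fit. Pull $a$ in all other steps\;
}
}
\end{algorithm}

\section{Main Results}

We give the regret and batch guarantees of Algorithm \ref{alg:main} first, and then the matching lower bounds.

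\begin{theorem}\label{thm:regret}
Run Search-and-Certify with a grid satisfying \eqref{eq:grid}. For every instance, every $T\ge2$ and every $i\ge2$,
\begin{align}
\Ex[R(T)]&\le C\sqrt{KT},\label{r:minimax}\\
\Ex[R(T)]&\le C\alpha\sum_{k=2}^K\frac{\log(e+T\Delta_k^2)}{\Delta_k},\label{r:gap}\\
\Ex[N_i(T)]&\le C\,\frac{K+\alpha\log(T)}{\Delta_i^2}.\label{r:arm}
\end{align}
If $\mu_1<1$, then also
\begin{equation}\label{r:asym}
\limsup_{T\to\infty}\frac{\Ex[N_i(T)]}{\log(T)}\le\frac{\rho}{\kappa_i},\qquad\text{and hence}\qquad\limsup_{T\to\infty}\frac{\Ex[R(T)]}{\log(T)}\le\rho\,c^\star(\nu).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:p1}. Compared with Theorem 1 of \cite{ko}, the bound \eqref{r:minimax} saves a factor $\sqrt{\log(T)}$ and does not depend on the growth parameter. The bound \eqref{r:gap} replaces $\log(T)$ by $\log(e+T\Delta_k^2)$, and \eqref{r:asym} replaces an unspecified multiple of $\Delta_i^{-2}$ by an exact constant. The finite-time bound for a single arm is weaker than theirs when $K$ is much larger than $\log(T)$, because of the term $K$ in \eqref{r:arm}. That term does not enter the regret bounds. We have not optimized the absolute constants and make no empirical claims.

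\begin{theorem}\label{thm:batch}
In the setting of Theorem \ref{thm:regret},
\begin{align}
B(T)&\le(\log^*(K)+4)\big(2+\log_2^+(T/K)\big)\quad\text{on every run},\label{b:worst}\\
\Ex[B(T)]&\le2\gamma(T)+C\log^*(K)\log(\alpha K/\dmin).\label{b:finite}
\end{align}
If $\mu_1<1$, then as $T\to\infty$,
\begin{equation}\label{b:asym}
\Ex[B(T)]\le(1+o(1))\,\gamma(T).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:p2}. For the grid $\X_\alpha$, the leading term in \eqref{b:asym} is $\log_\alpha\log(T)$, whereas Theorem 2 of \cite{ko} has $K\log_\alpha\log(T)$. The bound \eqref{b:worst} improves the worst-case count $O(K\log(T))$ of \cite{ko,karbasi}. Both of its factors are necessary.

\begin{theorem}\label{thm:lb1}
For every $\beta\ge1$ there are $c_\beta,C_\beta>0$ with the following property. Let $K\ge2$ and $T\ge C_\beta K$. Suppose a batched policy has $\Ex[R(t)]\le\beta\sqrt{Kt}$ for all $t\le T$ and all Bernoulli instances. Then on some Bernoulli instance,
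\[
\Ex[B(T)]\ge c_\beta\log^*(K)\log(T/K).
\]
\end{theorem}

It was observed in \cite{ko} that the usual doubling tricks need $\Omega(\log(T))$ batches to preserve the minimax rate. Theorem \ref{thm:lb1} applies to every policy. The iterated logarithm is known to be the round complexity of a single sample-optimal identification task \cite{agarwal}. The theorem shows that an anytime policy pays it again at every time scale, on one and the same instance.

For the second lower bound, let $\phi(b)=b(e^{1/b}-1)$. This function decreases strictly from $\phi(0)=\infty$ to $\phi(\infty)=1$.

\begin{theorem}\label{thm:lb2}
Consider a consistent batched policy and an instance with $\mu_1<1$. Then
\[
\limsup_{T\to\infty}\frac{\Ex[R(T)]}{\log(T)}\ge\phi(b)\,c^\star(\nu),\qquad\text{where}\quad b=\liminf_{T\to\infty}\frac{\Ex[B(T)]}{\log\log(T)}.
\]
\end{theorem}

The two lower bounds are proved in the appendix. Combined with Theorems \ref{thm:regret} and \ref{thm:batch}, the second one determines the whole trade-off between batches and asymptotic regret.

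\begin{corollary}\label{cor}
The following hold on every instance with $\mu_1<1$.
\begin{enumerate}
\item[(a)] For $b\in(0,\infty)$, Search-and-Certify with the grid $\X_\alpha$, $\alpha=e^{1/b}$, satisfies
\[
\lim_{T\to\infty}\frac{\Ex[B(T)]}{\log\log(T)}=b,\qquad\limsup_{T\to\infty}\frac{\Ex[R(T)]}{\log(T)}=b(e^{1/b}-1)\,c^\star(\nu).
\]
\item[(b)] For every function $f(T)\to\infty$ there is a grid, depending only on $f$ and satisfying \eqref{eq:grid} with $\alpha=2$, for which $\Ex[R(T)]/\log(T)\to c^\star(\nu)$ and $\Ex[B(T)]=o(f(T)\log\log(T))$.
\end{enumerate}
In both cases \eqref{r:minimax}, \eqref{r:gap} and \eqref{b:worst} hold as well.
\end{corollary}

For example, $\log\log(T)$ batches cost a factor $e-1$ in asymptotic regret, and $10\log\log(T)$ batches cost about five percent. The impossibility result of \cite{jinanytime} says that the factor exceeds one for finite $b$, and part (a) gives its value in our model. Part (b) replaces the fixed iterate of the logarithm in their upper bound by any diverging function, while keeping the minimax rate. Their results concern exponential families. The two settings share the Bernoulli instances, on which $c^\star(\nu)$ is the Lai--Robbins constant.

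\section{Technical Analysis}

This section derives Theorems \ref{thm:regret} and \ref{thm:batch} and Corollary \ref{cor} from one proposition and three lemmas, which are proved in the appendix.

We give each arm three independent infinite tables of i.i.d.\ rewards: one for screening pulls, one for the other pulls of Search, and one for audit pulls. Each such pull reads the next unused entry of its table. The other rewards of commit batches are never used. This construction does not change the law of the experiment. It makes the uninterrupted run of Search a function of the first two tables, and Algorithm \ref{alg:main} executes an initial segment of that run. Let $R^S(T)$ and $N_i^S(T)$ be the regret and the pull counts in the first $T$ pulls of the uninterrupted run.

\begin{proposition}\label{prop:search}
The uninterrupted run of Search has the following properties.
\begin{enumerate}
\item[(a)] The bounds \eqref{r:minimax}--\eqref{r:arm} hold for $R^S$ and $N_i^S$, with $\alpha$ replaced by $1$.
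\item[(b)] The variable $\sup_{T\ge2}R^S(T)/\log(T)$ is integrable.
\item[(c)] For $i\ge2$, the variable $V_i=\sup_jn_{L_{i,j}}$ has $\Ex[V_i]\le C/\Delta_i^2$.
\item[(d)] There is a random index $J^\star$ with $\Ex[J^\star]\le C\log(K/\dmin)$ such that $n_{L_{i,j}}\ge4/\max\{\Delta_i,\dmin\}^2$ for all $i$ and all $j\ge J^\star$.
\end{enumerate}
\end{proposition}

For an integer $x\ge\log(K)$, let $\G_x$ be the event that the audit tables satisfy
\begin{align}
|\hat\mu_i(n)-\mu_i|&\le\sqrt{2x/n}&&\text{for all $i$ and all }n\le e^x,\label{g:mean}\\
n\Kinf(\hat\nu_1(n),m)&<x+3\log(xn)&&\text{for all $n\ge1$ and all $m\in(0,1)$ with }m\le\mu_1.\label{g:kinf}
\end{align}
Whenever the algorithm tests a certificate, it has $K\le t<e^{x(t)}$ and $M_i\le\bar M(t)<e^{x(t)}$. Thus $\G_{x(t)}$ is defined and covers the current sample sizes.

\begin{lemma}\label{lem:valid}
We have $\Prob(\G_x^c)\le Cx^{-3}e^{-x}$. If arm $a$ is certified at time $t$ and $\G_{x(t)}$ holds, then $a=1$ and $\hat\kappa_i\ge\Delta_i^2/25$ for all $i\ge2$.
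\end{lemma}

\begin{lemma}\label{lem:epochs}
The total number $J$ of epochs that Algorithm \ref{alg:main} ever runs satisfies $\Ex[J]\le C\log(\alpha K/\dmin)$.
\end{lemma}

Call a commit batch ending at $\tau_x$ \emph{bad} if $\G_x$ fails. Let $W_i(T)$ be the number of audit pulls of arm $i$ made by time $T$ outside bad batches.

\begin{lemma}\label{lem:steady}
Suppose $\mu_1<1$. Almost surely, there are finitely many repair batches, and $\limsup_TW_i(T)/x(2T)\le1/\kappa_i$ for all $i\ge2$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:regret}}\label{sec:p1}

Let $D$ be the total length of all bad batches. At most one commit batch ends at $\tau_x$, and its length is at most $e^x$. Lemma \ref{lem:valid} therefore gives $\Ex[D]\le\sum_xCx^{-3}\le C$. In every other commit batch the certified arm is $1$, so for $i\ge2$,
\begin{equation}\label{eq:split}
N_i(T)\le N_i^S(T)+W_i(T)+D.
\end{equation}

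Each audit pull raises $M_i$ by one. Hence $W_i(T)$ is at most the largest target for $M_i$ among the batches that contribute to it. Such a batch starts at some $t<T$, so its target is at most $\sqrt{T/K}$. For a repair batch, the target is also at most $18x(2T)V_i$. For a commit batch, the audit pulls occupy at most the last $K\bar M(t)\le t$ steps. If one of them occurs by time $T$, then
\begin{equation}\label{eq:late}
\tau_x\le2T,\qquad\text{and so}\qquad x'\le x(2T).
\end{equation}
By Lemma \ref{lem:valid}, the target is then at most $1+50x(2T)/\Delta_i^2$. Using \eqref{eq:grid}, we obtain
\begin{equation}\label{eq:W}
W_i(T)\le\min\Big\{\sqrt{T/K},\ C\alpha\log(T)\,(V_i+\Delta_i^{-2})\Big\}.
\end{equation}

Combine \eqref{eq:split} with parts (a) and (c) of Proposition \ref{prop:search}. The first term in \eqref{eq:W} gives \eqref{r:minimax}, and the second gives \eqref{r:arm}. If $\Delta_i\ge T^{-1/4}$, then $\log(T)\le2\log(T\Delta_i^2)$. Otherwise $\sqrt{T/K}\le\Delta_i^{-2}$. In both cases $\Ex[W_i(T)]\le C\alpha\log(e+T\Delta_i^2)/\Delta_i^2$, which gives \eqref{r:gap}.

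Now let $\mu_1<1$. In \eqref{eq:split}, we may replace $N_i^S(T)$ by the number of pulls of arm $i$ that Search actually makes by time $T$. This number is almost surely bounded, by Lemma \ref{lem:epochs}. By Proposition \ref{prop:search}(b) and dominated convergence, its expectation is $o(\log(T))$. Similarly, $(W_i(T)-x(2T)/\kappa_i)^+/\log(T)$ tends to zero almost surely by Lemma \ref{lem:steady}, and \eqref{eq:W} bounds it by an integrable variable. Thus
\[
\Ex[N_i(T)]\le\Ex[x(2T)]/\kappa_i+o(\log(T)),
\]
and \eqref{r:asym} follows from \eqref{eq:grid}.\qed

\subsection{Proof of Theorem \ref{thm:batch}}\label{sec:p2}

Let $J(T)$, $g(T)$ and $r(T)$ count the epochs, commit batches and repair batches whose first pull occurs by time $T$. An epoch has at most $\log^*(K)+1$ batches, and each repair batch directly follows an epoch or a commit batch. Therefore
\begin{equation}\label{eq:count}
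B(T)\le(\log^*(K)+1)J(T)+g(T)+r(T),\qquad r(T)\le J(T)+g(T).
\end{equation}
By \eqref{eq:double}, $J(T)\le2+\log_2^+(T/K)$. All the counted commit batches except possibly the last end at distinct times $\tau_x$ with $x\in\X$ and $\log(K)<x<\log(T)$. Hence
\[
g(T)\le\min\{2+\log^+(T/K),\ 1+\gamma(T)\}.
\]
The first term gives \eqref{b:worst}. The second term and Lemma \ref{lem:epochs} give \eqref{b:finite}.

The grid is infinite, so $\gamma(T)\to\infty$. If $\mu_1<1$, Lemma \ref{lem:steady} shows that $r(T)/\gamma(T)\to0$ almost surely. This ratio is at most $J+2$ once $\gamma(T)\ge1$. Hence $\Ex[r(T)]=o(\gamma(T))$, and \eqref{eq:count} gives \eqref{b:asym}.\qed

\subsection{Proof of Corollary \ref{cor}}

The policy is consistent by \eqref{r:gap}. In part (a), \eqref{eq:shifted} gives $\rho=\phi(b)$ and $\gamma(T)\sim b\log\log(T)$. So \eqref{r:asym} and \eqref{b:asym} give the two upper bounds. Since $\phi$ is strictly decreasing, Theorem \ref{thm:lb2} then forces $\liminf_T\Ex[B(T)]/\log\log(T)\ge b$, as well as equality for the regret.

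In part (b), we may assume $f\ge1$. Put $q_k=\lfloor\inf\{\sqrt{f(T)}:\log(T)\ge2^k\}\rfloor$, so that $1\le q_k\to\infty$, and take
\[
\X=\{\lceil2^k(1+s/q_k)\rceil:\ k\ge0,\ s=0,\dots,q_k-1\}.
\]
If $2^k\le\log(t+1)<2^{k+1}$, then $x(t)\le1+(1+1/q_k)\log(t+1)$. Thus \eqref{eq:grid} holds with $\alpha=2$, $\rho=1$ and $\gamma(T)=(1+\log_2^+\log(T))\sqrt{f(T)}$. The claim follows from \eqref{r:asym}, \eqref{b:asym} and the lower bound of \cite{bk} recalled in Section \ref{sec:problem}.\qed

\newpage
\appendix

\section{Outline}
\begin{enumerate}
\item Section \ref{app:tools} collects concentration bounds, properties of $\Kinf$, and a locality principle.
\item Section \ref{app:search} analyzes Search and proves Proposition \ref{prop:search}.
\item Section \ref{app:cert} proves Lemmas \ref{lem:valid}--\ref{lem:steady}.
\item Sections \ref{app:lb1} and \ref{app:lb2} prove the two lower bounds.
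\end{enumerate}

\section{Technical Tools}\label{app:tools}

\subsection{Concentration Bounds}
Let $\xi$ be the centered average of $n$ i.i.d.\ variables in $[0,1]$. By Hoeffding's inequality, each of $\Prob(\xi>z)$ and $\Prob(\xi<-z)$ is at most $e^{-2nz^2}$ for $z\geq0$. Integrating gives
\begin{equation}\label{eq:hoeff}
\Ex[e^{n\xi^2}]\le3,\qquad\|\xi\|_6\le Cn^{-1/2}.
\end{equation}
The empirical distribution function of $n$ samples is uniformly within $h$ of the true one, except with probability $2e^{-2nh^2}$ \cite{massart}. By the Borel--Cantelli lemma, the distance is almost surely at most $n^{-1/3}$ for all large $n$.

\subsection{Properties of $\Kinf$}
We use the variational formula of \cite{ht}, which is also proved in \cite{switch}. For every distribution $F$ on $[0,1]$ and every $m\in(0,1)$,
\begin{equation}\label{eq:dual}
\Kinf(F,m)=\max_{\lambda\in[0,1]}\int g_{\lambda,m}\,dF,\qquad g_{\lambda,m}(y)=\log\Big(1-\lambda+\lambda\frac{1-y}{1-m}\Big).
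\end{equation}
The function $\Kinf(F,\cdot)$ is nondecreasing. If $F$ has mean $\mu_F$, Pinsker's inequality and \eqref{eq:dual} give
\begin{equation}\label{eq:pinsker}
2\big((m-\mu_F)^+\big)^2\le\Kinf(F,m)\le\log\frac1{1-m}.
\end{equation}
Related deviation and regularity bounds appear in \cite{ht,switch}. The short proof of part (a) below adapts an argument for universal portfolios \cite{cover}.

\begin{lemma}\label{lem:kinf}
(a) If $\mu_F\in(0,1)$ and $\hat F_n$ is the empirical law of $n$ samples from $F$, then $\Ex[\exp(n\Kinf(\hat F_n,\mu_F))]\le n+1$.

(b) Let $0<m\le\mu<1$, and suppose the distribution functions of $F$ and $F'$ differ by at most $h\in(0,1)$. Then
\[
|\Kinf(F',m)-\Kinf(F,\mu)|\le\log\frac{1-m}{1-\mu}+\log\frac1{1-h}+h\log\frac1{h(1-\mu)}.
\]
\end{lemma}

\begin{proof}
(a) Let $Y_1,\dots,Y_n$ be the samples. The variables $(1-Y_s)/(1-\mu_F)$ are independent and nonnegative, with mean one. Their $r$th elementary symmetric polynomial $e_r$ therefore has mean $\binom nr$. The claim follows because, by \eqref{eq:dual},
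\[
\exp(n\Kinf(\hat F_n,\mu_F))=\max_\lambda\sum_{r=0}^n\lambda^r(1-\lambda)^{n-r}e_r\le\sum_{r=0}^ne_r\Big/\binom nr.
\]

(b) We have $g_{\lambda,m}\le g_{\lambda,\mu}\le g_{\lambda,m}+\log\frac{1-m}{1-\mu}$, so it suffices to treat $m=\mu$. Let $\lambda$ attain the maximum for $F$, and put $g=g_{(1-h)\lambda,\mu}$. Then $g\ge g_{\lambda,\mu}+\log(1-h)$. Moreover, $g$ is monotone with values in $[\log h,\log\frac1{1-\mu}]$. Integration by parts gives $|\int g\,dF-\int g\,dF'|\le h\log\frac1{h(1-\mu)}$. This proves the lower bound on $\Kinf(F',\mu)$, and exchanging $F$ and $F'$ proves the upper bound.
\end{proof}

\subsection{Local Events}\label{app:local}
For the lower bounds, represent an arbitrary policy by its seed and one table of i.i.d.\ rewards per arm. Call an event \emph{$(i,s)$-local} if it is determined by the seed, the tables of the arms other than $i$, and the first $\lfloor s\rfloor$ entries of table $i$. By induction on $j$, these data determine the end point and all actions of every batch $j$ with $N_i(T_{j-1})\le s$. This is true even if batch $j$ itself takes $N_i$ far beyond $s$. When only the law of arm $i$ changes, a local event can be transferred using the likelihood ratio of those $\lfloor s\rfloor$ entries alone. Such truncation goes back to \cite{lr}, and a localized change of measure is used for batched bandits in \cite{huang}.

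\section{Proof of Proposition \ref{prop:search}}\label{app:search}

For $i\ge2$, let $l_i$ be the integer with $2\eps_{l_i}\le\Delta_i<8\eps_{l_i}$. Then $l_i\ge1$ and $4/\Delta_i^2\le n_{l_i}<64/\Delta_i^2$. Put $l_1=\infty$ and $l_\star=\max_{i\ge2}l_i$.

\subsection{Tournament Lemma}
We need to control the arms pulled during a tournament as well as its winner.

\begin{lemma}\label{lem:tour}
A tournament with parameter $n$ on a fixed set $S$, with winner $a$, satisfies
\[
\Big\|\Delta_a-\min_{i\in S}\Delta_i\Big\|_6\le Cn^{-1/2},\qquad
\Ex\Big[\sum_{\text{pulls }t}\Delta_{A_t}^3\Big]\le Cn\sum_{i\in S}\big(\Delta_i^3+n^{-3/2}\big).
\]
\end{lemma}

\begin{proof}
Let $I_r$ be the set of arms in round $r$, and condition on it. Put $s=nw_r^2$, and let $\xi_i$ be the error of the average of arm $i$ in this round. Let $Z_r^6$ be the mean of the $k_{r+1}$ largest values of $\xi_i^6$. Put $h=\log(k_r/k_{r+1})$, so that $0\le h\le3\log w_{r+1}\le3w_r$. For $z\ge0$ we have $z^3\le4h^3+24e^{z-h}$. Applying this with $z=s\xi_i^2$ and using \eqref{eq:hoeff},
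\[
s^3\,\Ex[Z_r^6]\le4h^3+72\frac{k_r}{k_{r+1}}e^{-h}=4h^3+72.
\]
Thus $\|Z_r\|_6\le C(nw_r)^{-1/2}$, and these bounds sum over $r$ to at most $Cn^{-1/2}$.

The round keeps the arms with the smallest values of $\Delta_i-\xi_i$. Some kept arm has $|\xi_i|\le Z_r$. If the best arm $i^\star$ of $I_r$ is dropped, comparing it with that kept arm gives
\[
\min_{i\in I_{r+1}}\Delta_i-\min_{i\in I_r}\Delta_i\le Z_r+|\xi_{i^\star}|.
\]
The inequality is trivial if $i^\star$ is kept. Summing over $r$ and using Minkowski's inequality and \eqref{eq:hoeff} proves the first claim.

For a vector $v$, write $|v|_I=(|I|^{-1}\sum_{i\in I}|v_i|^3)^{1/3}$. Both $|\xi|_{I_r}$ and $|\xi|_{I_{r+1}}$ are at most $Z_r$. By the selection rule,
\[
|\Delta|_{I_{r+1}}\le|(\Delta-\xi)^+|_{I_{r+1}}+Z_r\le|(\Delta-\xi)^+|_{I_r}+Z_r\le|\Delta|_{I_r}+2Z_r.
\]
Hence $\Ex[|\Delta|_{I_r}^3]\le C(|\Delta|_S^3+n^{-3/2})$ for every $r$. Round $r$ spreads at most $2|S|n/w_r$ pulls equally over $I_r$, and summing over $r$ proves the second claim.
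\end{proof}

\subsection{Estimation Error Bounds}

\begin{lemma}\label{lem:ref}
For all $j\ge0$, $\|\Delta_{a_j}\|_6\le C\eps_j$ and $\|\theta_j-\mu_1\|_6\le C\eps_j$.
\end{lemma}

\begin{proof}
The tournament and the average $\theta_j$ use fresh rewards. So Lemma \ref{lem:tour} applies conditionally on $S_j$, and $\|\theta_j-\mu_{a_j}\|_6\le C\eps_j$. It remains to show that $\|\min_{i\in S_j}\Delta_i\|_6\le C\eps_j$.

This minimum is zero when $1\in S_j$, and in particular for $j=0$. If $1\notin S_{j+1}$, then arm $1$ was low at some level $l\le j$ in epoch $j$. Since $a_j\in S_{j+1}$, in all cases
\[
\min_{i\in S_{j+1}}\Delta_i\le|\theta_j-\mu_{a_j}|+\sum_{l=0}^j\big(\mu_1-\bar X_1(s(l,j))-\eps_l\big)^+.
\]
By Hoeffding's inequality, the $l$th summand exceeds $z\ge0$ with probability at most $e^{-160(j-l+1)}e^{-2n_lz^2}$. Its $6$-norm is therefore at most $Ce^{-26(j-l)}\eps_l$, and these norms sum to at most $C\eps_j=4C\eps_{j+1}$.
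\end{proof}

\begin{lemma}\label{lem:level}
For every arm $i$,
\begin{align}
\Prob(L_{i,j}<l)&\le C4^{-6(j-l)}&&\text{for }0\le l\le\min\{j,l_i\},\label{eq:under}\\
\Prob(L_{i,j}>l_i+1)&\le C4^{-6(j-l_i)}&&\text{for }j\ge l_i.\label{eq:over}
\end{align}
\end{lemma}

\begin{proof}
Let $E_{l,j}$ be the event that $|\bar X_i(s(l,j))-\mu_i|$ or $|\theta_j-\mu_1|$ exceeds $\eps_l/4$. Hoeffding's inequality, Lemma \ref{lem:ref} and Markov's inequality give
\[
\Prob(E_{l,j})\le2e^{-10(j-l+1)}+C(\eps_j/\eps_l)^6\le C4^{-6(j-l)}.
\]
Outside $E_{l,j}$, arm $i$ is low at level $l$ in epoch $j$ if $\Delta_i\ge2\eps_l$, and it is not low there if $\Delta_i<\eps_l/2$.

Suppose $L_{i,j}<l\le\min\{j,l_i\}$. Then $i$ was low in epoch $j-1$ at some level $l'\le l-2$. Since $\Delta_i<8\eps_l\le\eps_{l'}/2$, the event $E_{l',j-1}$ occurred. A union bound over $l'$ proves \eqref{eq:under}.

Suppose $L_{i,j}>l_i+1$, which requires $j\ge l_i+2$. Then $a_{j-1}=i$, or $L_{i,j-1}<l_i$, or $E_{l_i,j-1}$ occurred. The first event has probability at most $C(\eps_{j-1}/\Delta_i)^6$ by Lemma \ref{lem:ref}, and the other two were just bounded. This proves \eqref{eq:over}.
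\end{proof}

By \eqref{eq:over}, for $i\ge2$,
\begin{equation}\label{eq:overshoot}
\Ex\Big[\sum_jn_j\one(L_{i,j}>l_i+1)\Big]\le Cn_{l_i}.
\end{equation}
The variable $V_i$ is at most $n_{l_i+1}$ plus this sum, so part (c) follows. For part (d), let $J^\star$ be the first index from which $L_{i,j}\ge\min\{l_i,l_\star\}$ holds for all $i$ and all later $j$. By \eqref{eq:under}, $\Prob(J^\star>j)\le CK4^{-6(j-l_\star)}$ for $j\ge l_\star$. Hence $\Ex[J^\star]\le l_\star+C\log(K)\le C\log(K/\dmin)$.

\subsection{Regret of the Main Pulls}
Call a pull of Search a \emph{main pull} if it is not a screening pull. Define
\[
h_{i,j}=2^j8^{\min\{j,l_i\}},\qquad H_j=\sum_{i=1}^Kh_{i,j},
\]
and note that $H_{j+1}\le16H_j$. We first bound the duration of the epochs. The tournament makes at most $4|S_j|n_j$ pulls, and each arm of $S_j$ has $s(L_{i,j},j)=80n_j$. Therefore
\[
t_j\le2t_{j-1}+2\sum_is(L_{i,j},j).
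\]
For $j\le l_i$ we use $s(L_{i,j},j)\le80n_j$. For $j>l_i$, \eqref{eq:over} gives
\[
\|s(L_{i,j},j)\|_2\le s(l_i+1,j)+Cn_j4^{-3(j-l_i)}\le C(j-l_i)n_{l_i}.
\]
Unrolling the recursion and applying Minkowski's inequality, we get
\begin{equation}\label{eq:length}
\|t_j\|_2\le2^{j+1}\sum_i\sum_{j'\le j}2^{-j'}\|s(L_{i,j'},j')\|_2\le CH_j.
\end{equation}

Let $G_j$ be the expected sum of $\Delta_{A_t}^3$ over the main pulls of epoch $j$. We claim that
\begin{equation}\label{eq:cubes}
G_j\le CH_j\eps_j^3.
\end{equation}
The pulls of $a_j$ after the tournament contribute at most $\Ex[t_j\Delta_{a_j}^3]\le\|t_j\|_2\|\Delta_{a_j}\|_6^3\le CH_j\eps_j^3$. By Lemma \ref{lem:tour}, the tournament contributes at most
\[
C\sum_in_j\Prob(i\in S_j)(\Delta_i^3+\eps_j^3).
\]
If $j\le l_i+1$, then $\Delta_i\le32\eps_j$ and $n_j\le8h_{i,j}$. If $j\ge l_i+2$, then \eqref{eq:over} bounds the $i$th term by $Cn_j4^{-6(j-l_i)}\eps_{l_i}^3\le Cn_{l_i}\eps_j^3$. In both cases the term is at most $Ch_{i,j}\eps_j^3$, which proves \eqref{eq:cubes}.

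Fix $l\ge0$, and let $\mathcal R_l$ be the expected regret, over all epochs, of the main pulls whose gap exceeds $\eps_l$. In epochs $j\le l$ we use $\Delta\le\eps_j+\Delta^3/\eps_j^2$. In later epochs we use $\Delta\one(\Delta>\eps_l)\le\Delta^3/\eps_l^2$. By \eqref{eq:length} and \eqref{eq:cubes},
\begin{equation}\label{eq:main}
\mathcal R_l\le C\sum_{j\le l}H_j\eps_j+CH_l\eps_l\sum_{j>l}\Big(\frac{16}{64}\Big)^{j-l}\le C\sum_{i=1}^K4^{\min\{l,l_i\}}.
\end{equation}
The last step sums the geometric series $h_{i,j}\eps_j=2^{-j}8^{\min\{j,l_i\}}$ over $j\le l$.

\subsection{Regret of the Screening Pulls}
Let $j_T$ be the epoch that contains the $T$th pull of Search. By that pull, arm $i\geq2$ has had at most $\max_{j\le j_T}s(L_{i,j},j)$ screening pulls. The terms with $L_{i,j}\le l_i+1$ are at most $80n_{l_i+1}(1+(j_T-l_i)^+)$, and \eqref{eq:overshoot} controls the others. So the expected number of these pulls is at most $Cn_{l_i}(1+\Ex[(j_T-l_i)^+])$.

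Consider a nonempty class $\{i:l_i=l\}$ with $l<\infty$, and let $K_l$ be its size. If at least half of its arms have $L_{i,j}\ge l$, their screening samples force $t_j\ge K_ln_l$. For $j\ge l$, \eqref{eq:under} and Markov's inequality therefore give $\Prob(t_j<K_ln_l)\le C4^{-6(j-l)}$. Hence the first $j'\ge l$ with $t_{j'}\ge K_ln_l$ has $\Ex[j'-l]\le C$. By \eqref{eq:double},
\[
j_T\le j'+1+\log_2^+\frac{T}{K_ln_l}.
\]
The expected screening regret of each arm in the class, during the first $T$ pulls, is thus at most
\begin{equation}\label{eq:screen}
C4^l\log\Big(e+\frac{T}{K_l16^l}\Big).
\end{equation}

\subsection{Proof of Parts (a) and (b)}
Take $l=l_\star$ in \eqref{eq:main}. All positive gaps exceed $\eps_{l_\star}$, so the main pulls have total expected regret at most $C\sum_{i\ge2}1/\Delta_i$. By \eqref{eq:screen}, the screening regret of arm $i$ is at most $C\log(e+T\Delta_i^2)/\Delta_i$. This proves \eqref{r:gap} for Search. Taking $l=l_i$ in \eqref{eq:main} bounds the regret of the main pulls of arm $i$ by $CK/\Delta_i$, which proves \eqref{r:arm} for Search.

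The bound \eqref{r:minimax} is trivial for $T\le K$. Otherwise, let $l$ be the smallest index with $\eps_l\le\sqrt{K/T}$, so that $4^l\le4\sqrt{T/K}$. Pulls with gap at most $\eps_l$ cost at most $\sqrt{KT}$. The other main pulls cost at most $CK4^l\le C\sqrt{KT}$, by \eqref{eq:main}. An arm with gap above $\eps_l$ has $l_i\le l+1$. By \eqref{eq:screen} and the inequality $\log(e+z)\le C(1+z^{1/4})$, the screening pulls of these arms cost at most
\[
C\sum_{l'\le l+1}\big(K4^{l'}+K^{3/4}T^{1/4}2^{l'}\big)\le C\sqrt{KT}.
\]
This completes part (a).

Finally, $R^S(T)$ is at most the total regret of all main pulls plus $80(j_T+1)\sum_{i\ge2}V_i$. That total and the $V_i$ are integrable, and $j_T\le1+\log_2(T)$. This proves part (b).\qed

\section{Results Related to the Certificates}\label{app:cert}

\subsection{Proof of Lemma \ref{lem:valid}}
By Hoeffding's inequality, \eqref{g:mean} fails with probability at most $2Ke^xe^{-4x}\le2e^{-2x}$. If $\mu_1=1$, the left side of \eqref{g:kinf} is zero. Otherwise, monotonicity in $m$, Lemma \ref{lem:kinf}(a) and Markov's inequality show that \eqref{g:kinf} fails with probability at most $\sum_n(n+1)n^{-3}x^{-3}e^{-x}$. This proves the first claim.

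Suppose $a$ is certified and $\G_x$ holds, where $x=x(t)$. By \eqref{g:mean}, $m\le\mu_a\le\mu_1$. If $a\ne1$, then \eqref{eq:cert} with $i=1$ contradicts \eqref{g:kinf}. So $a=1$. By \eqref{eq:cert}, both $x/M_1$ and $x/M_i$ are at most $\hat\kappa_i$. Using \eqref{g:mean} and \eqref{eq:pinsker}, we conclude that
\[
\Delta_i=(\mu_1-m)+(m-\hat\mu_i(M_i))+(\hat\mu_i(M_i)-\mu_i)
\le2\sqrt{2\hat\kappa_i}+\sqrt{\hat\kappa_i/2}+\sqrt{2\hat\kappa_i}\le5\sqrt{\hat\kappa_i}.
\]
This is the second claim.\qed

\subsection{Proof of Lemma \ref{lem:epochs}}
Let $x^\star$ be the largest $x\ge\log(K)$ for which $\G_x$ fails, or $0$ if there is none. Lemma \ref{lem:valid} gives $\Ex[x^\star]\le C$. By \eqref{eq:grid}, $x(2t)\le C\alpha t^{1/4}$. So there is a deterministic $j_0\le C\log(\alpha K/\dmin)$ such that
\[
\bar M(t)\ge72\,x(2t)/\dmin^2\qquad\text{for all }t\ge2^{j_0}.
\]
We show that no epoch $j\ge\max\{J^\star,j_0,2x^\star+1\}$ is run. Together with Proposition \ref{prop:search}(d), this proves the lemma.

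Such an epoch would directly follow a repair step, possibly empty, that starts at a time $t\ge t_{j-1}\ge2^j$ and ends at a time $t'\le2t$. Put $x=x(t')$. Then $x\le x(2t)$. Also $x\ge j\log(2)>x^\star$, so $\G_x$ holds. By the repair rule and Proposition \ref{prop:search}(d),
\[
\min\{M_1,M_i\}\ge72x/\Delta_i^2\qquad\text{for all }i\ge2.
\]
The deviations in \eqref{g:mean} for arms $1$ and $i$ are therefore at most $\Delta_i/6$. For the candidate $a=1$, this gives $m-\hat\mu_i(M_i)\ge\Delta_i/2$. Hence $m>0$, and $\hat\kappa_i\ge\Delta_i^2/2$ by \eqref{eq:pinsker}. The left side of \eqref{eq:cert} is at least $36x$, while the right side is at most $7x$ because $M_i\le e^x$. So arm $1$ is certified at time $t'$, and the epoch is not run.\qed

\subsection{Proof of Lemma \ref{lem:steady}}
Fix an outcome on which $J$ and $x^\star$ are finite, and on which the distribution function of each $\hat\nu_i(n)$ is within $n^{-1/3}$ of that of $\nu_i$ for all large $n$. Almost every outcome has these properties. In this proof, implied constants may depend on the outcome, the instance and $\alpha$. From some point on, every pass through the loop ends with a commit batch that is not bad, and whose certified arm is therefore $1$.

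Consider such a batch $(t,\tau_x]$, and let $(t^-,\tau_{x^-}]$ be the previous commit batch. At most one repair batch lies between them, so $t\le\tau_{x^-}+\sqrt{K\tau_{x^-}}$. Since $x\ge x^-+1$, we eventually have $\tau_x\ge2t$. Thus the audit pulls fit in every sufficiently late commit batch.

By \eqref{eq:grid}, $x'=O(x)$, $x=O(x^-)$ and $x^-=O(\log t^-)$. At time $t$, we therefore eventually have $M_1\ge\bar M(t^-)\ge x^2$. By \eqref{g:mean}, $0\le\mu_1-m=O(x^{-1/2})$. By \eqref{eq:cert} and \eqref{eq:pinsker}, $M_i\ge x/\log\frac1{1-\mu_1}$. Lemma \ref{lem:kinf}(b) with $h=M_i^{-1/3}$ now gives
\begin{equation}\label{eq:target}
\hat\kappa_i=\kappa_i+O(x^{-1/4}),\qquad M_i^\star=\frac{x'+(x')^{7/8}}{\kappa_i}+O(x^{3/4}).
\end{equation}
In particular, $M_i^\star\le\bar M(t)$ eventually.

Next consider the certificate for arm $1$ at time $\tau_x$, whose quantities we mark with primes. We have $M_1'=\bar M(t)\ge M_i'\ge M_i^\star$. The samples have only grown, $\G_{x'}$ holds, and $x'=O(x)$. So the same estimates give $m'>0$ and $\hat\kappa_i'=\kappa_i+O(x^{-1/4})$. The map $n\mapsto n\hat\kappa_i'-3\log(n)$ increases for $n\ge3/\hat\kappa_i'$. Hence, for all sufficiently late batches,
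\[
M_i'\hat\kappa_i'-3\log(M_i')\ge M_i^\star\hat\kappa_i'-3\log(M_i^\star)=x'+(x')^{7/8}+O(x^{3/4})\ge x'+3\log(x').
\]
Thus arm $1$ is certified at time $\tau_x$, and no repair batch follows. This proves the first claim. Apart from finitely many batches, the targets that contribute to $W_i(T)$ are then those in \eqref{eq:target}. They have $x'\le x(2T)$ by \eqref{eq:late}, which proves the second claim.\qed

\section{Proof of Theorem \ref{thm:lb1}}\label{app:lb1}

Let $\Prob_0$ be the law under which all arms are Bernoulli$(1/2)$. It suffices to bound $\Ex_0[B(T)]$ from below. Indeed, $\Ex[B(T)]$ is continuous in the Bernoulli parameters, so a small perturbation makes the best arm unique and retains half of the bound.

Put $Q=\lceil(256\beta)^2\rceil$. Fix an integer $n\ge2$ with $u=QKn\le T$. Let $\Prob_i$ be the law obtained from $\Prob_0$ by raising the mean of arm $i$ to $(1+n^{-1/2})/2$. The regret assumption gives $\Ex_i[u-N_i(u)]\le2\sqrt n\,\beta\sqrt{Ku}=2\beta u/\sqrt Q$. By Markov's inequality,
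\begin{equation}\label{eq:found}
\Prob_i(N_i(u)\le u/2)\le1/64.
\end{equation}
Let $\Lambda_i(s)$ be the likelihood ratio of $\Prob_i$ to $\Prob_0$ on the first $\lfloor s\rfloor$ entries of table $i$. Direct computation gives
\begin{equation}\label{eq:lr}
\Ex_0[\Lambda_i(s)^2]=(1+1/n)^{\lfloor s\rfloor}\le e^{s/n},\qquad\Ex_0[1/\Lambda_i(n)]=(1-1/n)^{-n}\le4.
\end{equation}

\subsection{Bounded Number of Arms}
Let $E$ be the event that no batch ends in $(n,u)$. On $E$, the batch containing $u$ is planned by time $n$. So $E_i=E\cap\{N_i(u)\le u/2\}$ is $(i,n)$-local. By the Cauchy--Schwarz inequality, \eqref{eq:found} and \eqref{eq:lr},
\[
\Prob_0(E_i)\le\sqrt{\Prob_i(E_i)\,\Ex_0[1/\Lambda_i(n)]}\le1/4.
\]
Since $E=E_1\cup E_2$, we get $\Prob_0(E)\le1/2$. The windows $(n,u)$ with $n=2(QK)^h$, $h=0,1,\dots$, are disjoint. Hence
\[
\Ex_0[B(T)]\ge1+\frac12\Big\lfloor\frac{\log(T/2)}{\log(QK)}\Big\rfloor\ge\frac{\log(T)}{2\log(QK)}.
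\]
This proves the theorem when $K$ is below any fixed threshold depending on $\beta$.

\subsection{Large Number of Arms}
Put $y_0=1$ and $y_{r+1}=Q^2e^{3y_r}$. Let $q$ be the largest index with $y_q\le\frac12\log(K)$. For $r\ge1$ we have $y_r\ge Q^2$, and so $y_{r+1}\le2^{2^{y_r}}$. Also $K<e^{2y_{q+1}}\le2^{2^{y_{q+1}}}$. It follows that $\log^*(K)\le\log^*(y_1)+2q+2$. By the previous subsection, we may therefore assume that $K\ge81$ and $q\ge\frac13\log^*(K)$.

We first show that the pull count of the best arm is unlikely to skip any of the ranges $(y_rn,y_{r+1}n]$. Put $u_0=Kn/Q$, and define
\[
D_i=\{N_i(u_0)>n\},\qquad
D_{i,r}=\{\exists j:\ N_i(T_{j-1})\le y_rn,\ N_i(\min\{T_j,u\})>y_{r+1}n\}.
\]
By Section \ref{app:local}, $D_i$ is $(i,n)$-local and $D_{i,r}$ is $(i,y_rn)$-local. On any run, $D_i$ holds for at most $K/Q$ arms, and $D_{i,r}$ holds for at most $QK/y_{r+1}$ arms. By Cauchy--Schwarz and \eqref{eq:lr}, every $(i,s)$-local event $E'$ has $\Prob_i(E')\le\sqrt{e^{s/n}\Prob_0(E')}$. Averaging over $i$ and using concavity of the square root, we obtain
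\begin{equation}\label{eq:nojump}
\frac1K\sum_i\Prob_i(D_i)\le\sqrt{\frac eQ},\qquad
\frac1K\sum_i\Prob_i(D_{i,r})\le\sqrt{\frac{e^{y_r}Q}{y_{r+1}}}=\frac{e^{-y_r}}{\sqrt Q}.
\end{equation}
The first bound and the second, summed over all $r\ge0$, total at most $3/\sqrt Q\le1/64$.

Let $F_i$ be the event that at least $q$ end points $T_j\in(u_0,u)$ have $N_i(T_j)\le y_qn$. Suppose that $N_i(u)>u/2$ and that none of $D_i,D_{i,0},\dots,D_{i,q-1}$ occurs. For $r<q$, let $j$ be the first batch with $N_i(\min\{T_j,u\})>y_rn$. It exists because $y_qn\le u/2$. Since $D_{i,r}$ fails,
\[
y_rn<N_i(\min\{T_j,u\})\le y_{r+1}n\le y_qn<N_i(u).
\]
Hence $T_j<u$. Since $D_i$ fails, $T_j>u_0$. Different values of $r$ give different end points, so $F_i$ occurs. By \eqref{eq:found} and \eqref{eq:nojump}, $\frac1K\sum_i\Prob_i(F_i)\ge31/32$.

We now transfer this conclusion to $\Prob_0$, which does not depend on $n$. Let $F$ be the event that at least $q$ batches end in $(u_0,u)$, and put $\bar\Lambda=\frac1K\sum_i\Lambda_i(y_qn)$. Under $\Prob_0$ the summands are independent with mean one. By \eqref{eq:lr}, the variance of $\bar\Lambda$ is at most $e^{y_q}/K\le K^{-1/2}$. Each $F_i$ is $(i,y_qn)$-local and contained in $F$. Therefore
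\[
\frac{31}{32}\le\frac1K\sum_i\Ex_0[\Lambda_i(y_qn)\one(F_i)]\le\Ex_0[\bar\Lambda\one(F)]\le\Prob_0(F)+K^{-1/4},
\]
and so $\Prob_0(F)\ge1/2$. The choices $n=Q^{2h+1}$, $h=0,1,\dots$, give the disjoint windows $(KQ^{2h},KQ^{2h+2})$. For $T\ge Q^2K$, we conclude that
\[
\Ex_0[B(T)]\ge\frac q2\Big\lfloor\frac{\log(T/K)}{2\log(Q)}\Big\rfloor\ge\frac{\log^*(K)\log(T/K)}{24\log(Q)}.
\]
This proves the theorem with $C_\beta=Q^2$.\qed

\section{Proof of Theorem \ref{thm:lb2}}\label{app:lb2}

\subsection{Exploration Must Precede Each Batch}
We first prove that, almost surely,
\begin{equation}\label{eq:prepay}
\liminf_{j\to\infty}\frac{R(T_{j-1})}{\log(T_j)}\ge c^\star(\nu).
\end{equation}
The argument is the change of measure of \cite{lr}, applied to the information available when a batch is planned.

Fix $i\ge2$, $\eta\in(0,1/2)$, and a law $\nu_i'$ with mean greater than $\mu_1$ and $d=\mathrm{KL}(\nu_i,\nu_i')<\infty$. Let $\Prob'$ be the law of the experiment with $\nu_i$ replaced by $\nu_i'$. Let $\ell(n)$ be the sum of $\log(d\nu_i/d\nu_i')$ over the first $n$ entries of table $i$. For $u$ a power of two, define
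\[
s_u=\Big\lfloor\frac{(1-2\eta)\log(u)}{d+\eta}\Big\rfloor,\qquad E_u=\{N_i(T_{B(u)-1})\le s_u,\ N_i(u)\le u/2\}.
\]
The event $E_u$ is $(i,s_u)$-local. Arm $i$ is the best arm under $\Prob'$, so consistency and Markov's inequality give $\Prob'(E_u)=O(u^{\eta-1})$. Hence
\[
\Prob\big(E_u\cap\{\ell(s_u)\le(d+\eta)s_u\}\big)\le u^{1-2\eta}\,\Prob'(E_u)=O(u^{-\eta}).
\]
Consistency also gives $\Prob(N_i(u)>u/2)=O(u^{\eta-1})$. Both bounds are summable over powers of two, and $\ell(n)/n\to d$ almost surely. By the Borel--Cantelli lemma, almost surely $N_i(T_{B(u)-1})>s_u$ for all large $u$.

Given $j$, take $u$ to be the largest power of two with $u\le T_j$. Then $B(u)\le j$ and $u>T_j/2$. It follows that $\liminf_jN_i(T_{j-1})/\log(T_j)\ge(1-2\eta)/(d+\eta)$. Let $\eta\to0$ and $d\to\kappa_i$ along sequences, multiply by $\Delta_i$, and sum over $i$. This proves \eqref{eq:prepay}.

\subsection{Averaging over the Horizon}
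Fix $0<c<c^\star(\nu)$, and put $T(v)=\lceil\exp(e^v)\rceil$ for $v\ge0$. By \eqref{eq:prepay}, there is an almost surely finite $v_0\ge0$ such that
\[
R(T(v))\ge c\log\big(T_{B(T(v))}\big)\qquad\text{for all }v\ge v_0.
\]
For $V>v_0$, split $[v_0,V]$ into the intervals on which $B(T(v))$ is constant. There are at most $B(T(V))$ of them. On an interval with length $\delta$ and right end $v^+$, we have $\log(T_{B(T(v))})\ge e^{v^+}$. So the integral of $e^{-v}R(T(v))$ over this interval is at least $c(e^\delta-1)$.

For any $z\ge0$, convexity gives
\[
e^\delta-1\ge e^z\delta-\psi(z),\qquad\text{where}\quad\psi(z)=1+(z-1)e^z\ge0.
\]
Summing over the intervals yields
\[
\int_0^Ve^{-v}R(T(v))\,dv\ge c\big(e^z(V-v_0)^+-\psi(z)B(T(V))\big),
\]
and this inequality is trivial when $V\le v_0$. Take expectations and divide by $V$. By bounded convergence, $\Ex[(V-v_0)^+]/V\to1$. Since $\log(T(v))\sim e^v$, the upper limit of the left side is at most $\limsup_T\Ex[R(T)]/\log(T)$.

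If $b<\infty$, let $V=\log\log(T)$ tend to infinity along a sequence of horizons that attains the lower limit defining $b$. We obtain
\[
\limsup_{T\to\infty}\frac{\Ex[R(T)]}{\log(T)}\ge c\,\big(e^z-b\,\psi(z)\big).
\]
For $0<b<\infty$, the choice $z=1/b$ makes the right side equal to $c\,\phi(b)$. For $b=0$, let $z\to\infty$. For $b=\infty$, take $z=0$ from the start. Then $\psi(0)=0$, the batch term is absent, and the bound is $c$. Letting $c\uparrow c^\star(\nu)$ completes the proof.\qed

\end{document}
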